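\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cs}{\sum C_j}
\newcommand{\Copt}{C^{\mathrm{OPT}}}
\newcommand{\Calg}{C^{\mathrm{ALG}}}

\title{A short analysis of greedy coupled task scheduling for the sum of completion times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Gy\"orgyi gave constant approximation factors for eight variants of single-machine coupled task scheduling with the sum of completion times objective. We prove all eight guarantees, for the same algorithms, by a shorter argument that does not describe the gaps of a schedule. Two factors improve along the way: from $3/2$ to $4/3$ for unit tasks, and from $3$ to $5/2$ for equal delays. The same estimates bound the makespan, so bi-objective guarantees follow directly.
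\end{abstract}

\section{Introduction}\label{sec:intro}

Shapiro~\cite{shapiro} brought coupled tasks into scheduling theory in 1980. In the coupled task problem (CTP), every job consists of two tasks separated by an exact delay, as when a radar emits a pulse and listens for the echo a prescribed time later. Most work on CTP concerns the makespan. For the sum of completion times, the first approximation guarantees are due to Fischer and Gy\"orgyi~\cite{fg}. Their main result is that three greedy algorithms achieve constant factors on eight $\mathcal{NP}$-hard variants. We give a simpler proof of this result.

An instance consists of jobs $1,\dots,n$. Job $j$ has a first task $a_j$, a second task $b_j$ and a delay $L_j$, and the symbols $a_j,b_j$ also stand for the task lengths. Lengths are positive integers and delays are non-negative integers. If $j$ starts at time $S_j\ge0$, it completes at $C_j=S_j+a_j+L_j+b_j$ and occupies the machine during $[S_j,S_j+a_j)$ and $[C_j-b_j,C_j)$. A schedule is feasible if no two tasks intersect. We write $\Copt$ for the minimum of $\Cs$, and $\Calg$ for the value attained by the algorithm under discussion.

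As in~\cite{fg}, the general problem is written $1|(a_j,L_j,b_j)|\Cs$. A dropped subscript means that all jobs share the value, and a repeated letter means that two entries are equal. Table~\ref{tab:results} lists the variants and their factors.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l|l}
Variant & Algorithm & Factor in~\cite{fg} & Factor proved here\\ \hline
$(a,L_j,b)$ & A & $3$ (Thm.~5) & $3$ (Thm.~\ref{thm:A})\\
$(a,L_j,b,b\le a)$ & A & $2$ (Thm.~4) & $2$ (Thm.~\ref{thm:A})\\
$(1,L_j,1)$ & A & $3/2$ (Thm.~6) & $4/3$ (Thm.~\ref{thm:A})\\
$(a_j,L,b_j)$ & B & $3$ (Thm.~7) & $5/2$ (Thm.~\ref{thm:B})\\
$(p_j,L,p_j)$ & B & $3/2$ (Thm.~8) & $3/2$ (Thm.~\ref{thm:sym})\\
$(p_j,p_j,p_j)$ & A & $3/2$ (Thm.~9) & $3/2$ (Thm.~\ref{thm:C})\\
$(a_j,p_j,p_j)$ & C & $2$ (Thm.~10) & $2$ (Thm.~\ref{thm:C})\\
$(p_j,p_j,b_j)$ & C & $2$ (Thm.~11) & $2$ (Thm.~\ref{thm:C})
\end{tabular}
\caption{Approximation factors for the sum of completion times.}\label{tab:results}
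\end{table}

Three changes shorten the proof. For fixed processing times, we count the starting times that one job can rule out. This count replaces the two inductive lemmas on gaps in~\cite[Lemmas~3 and~5]{fg} and serves all three variants. For fixed delays, we follow only the end of each first task, which reduces the algorithm to one recurrence with one reason for failure. Finally, when $a_j=b_j$, we bound the optimum by treating all $2n$ tasks as independent jobs. This gains half of every delay, and the first block of jobs in the variant $(p_j,L,p_j)$ no longer needs an analysis of its own.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} proves the factors in Table~\ref{tab:results} without using any external result. Section~\ref{sec:bi} draws the bi-objective consequences, and Section~\ref{sec:concl} concludes.

\section{Literature review}\label{sec:lit}

For the makespan, Orman and Potts~\cite{op} classified the complexity of many variants, and Yu et al.~\cite{yhl} proved hardness for unit tasks. Approximation algorithms were given by Ageev and Kononov~\cite{ak} for the general problem, by Ageev and Baburin~\cite{ab} for unit tasks, and by Ageev and Ivanov~\cite{ai16,ai20} for equal delays, where they obtained the factor $3$ and later $5/2$. Khatami et al.~\cite{ksc} survey the area.

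For the sum of completion times, hardness results are due to Chen and Zhang~\cite{cz}, Kubiak~\cite{kubiak}, and Fischer and Gy\"orgyi~\cite{fg}. We do not revisit them.

The closest work is~\cite{fg}, and we know of no other proof of its approximation guarantees. All three algorithms come from there, and Algorithm~B builds on~\cite{ai16}. So do parts~(i) and~(ii) of Lemma~\ref{lem:lb}, the estimate $C_j\le2W_j+L$ in Theorem~\ref{thm:B} together with the idea of charging each delay to the work preceding a restart, and the already short argument of Section~\ref{sec:related}. Our lower bounds rest on Smith's shortest processing time rule~\cite{smith}. Part~(iii) of Lemma~\ref{lem:lb} is a case of the standard single-machine inequalities~\cite{queyranne} applied to tasks, and a similar summation over all tasks is used for unit tasks in~\cite{yhl,ab}. Part~(iv) is the usual makespan bound for equal delays. Counting forbidden positions is a familiar way to analyze first-fit rules.

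Our proof for $(p_j,L,p_j)$ also repairs a step. The proof of Theorem~8 in the arXiv version of~\cite{fg} asserts $C_j<3(p_1+\dots+p_j)$ for all jobs after the one that opens the second block. For $L=10$ and $p=(1,11,11)$, each job forms its own block and $C_3=76>69$. The theorem itself is correct, as Theorem~\ref{thm:sym} shows.

\section{Approximation results}\label{sec:main}

We first collect the lower bounds, and then treat fixed processing times, fixed delays, and delays related to the processing times. Throughout, $W_j$ is the sum of the $j$ smallest values $a_i+b_i$, and $A_j$ is the sum of the $j$ smallest values $a_i$.

\subsection{Lower bounds on the optimum}

\begin{lemma}\label{lem:lb}
Let $C^*_1\le\dots\le C^*_n$ be the sorted completion times of any feasible schedule. Then
\begin{enumerate}[(i)]
\item $C^*_j\ge W_j$ for all $j$;
\item $\sum_j C^*_j\ge\sum_j(A_j+L_j+b_j)$;
\item $\sum_j C^*_j\ge\sum_j(W_j+L_j/2)$, if $a_i=b_i$ for all $i$;
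\item $C^*_j\ge W_j/2+L$ for all $j$, if every delay equals $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By time $C^*_j$ the machine has processed $j$ whole jobs, which gives~(i). If every delay equals $L$, their first tasks lie in $[0,C^*_j-L]$ and their second tasks in $[L,C^*_j]$. Hence $W_j\le2(C^*_j-L)$, which is~(iv).

In any set of tasks, the $k$th to end does so no earlier than the sum of the $k$ smallest lengths. The end times of the first tasks therefore sum to at least $\sum_jA_j$, which gives~(ii).

For~(iii), let $a_j=b_j=p_j$ with $p_1\le\dots\le p_n$, and apply the same observation to all $2n$ tasks. Those in positions $2j-1$ and $2j$ end no earlier than $W_j-p_j$ and $W_j$, respectively. Since the first task of job $j$ ends $L_j+p_j$ before its second, summing all end times gives
\[
2\sum_jC^*_j-\sum_j(L_j+p_j)\ge\sum_j(2W_j-p_j).\qedhere
\]
\end{proof}

From now on, $C^*_j$ refers to a fixed optimal schedule, while $S_j$ and $C_j$ refer to the schedule of the algorithm.

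\subsection{CTP with fixed processing times}

Let $a_j=a$ and $b_j=b$ for all $j$, and put $m=\max\{a,b\}$.

\begin{quote}
\textbf{Algorithm A.} Index the jobs by non-decreasing $L_j$. For $j=1,\dots,n$, start job $j$ at the earliest time $t\ge0$ at which it intersects no job $i<j$.
\end{quote}

Inductively, each earlier job excludes four open intervals of starting times with integer endpoints. So the $S_j$ are integers and can be found in polynomial time.

\begin{lemma}\label{lem:A}
For every job $j$ we have $S_j\le(j-1)(m+a+b-1)$.
\end{lemma}

\begin{proof}
The set
\[
F_i=[S_i,S_i+m)\cup(C_i-a-b,C_i)
\]
contains at most $m+a+b-1$ integers. It suffices to show that every integer $t\in[0,S_j)$ lies in some $F_i$ with $i<j$.

Let $k\le j$ be the least index with $S_k>t$. If started at $t$, job $k$ would intersect some job $i<k$. Here $S_i\le t$ and $L_i\le L_k$. The task $b_k$ would come after $a_i$, so there are three possibilities. If $a_k$ meets $a_i$, then $t<S_i+a$. If $b_k$ meets $b_i$, then $t+L_k<S_i+L_i+b$, so $t<S_i+b$. If $a_k$ meets $b_i$, then $C_i-a-b<t<C_i$. In each case $t\in F_i$.
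\end{proof}

\begin{theorem}\label{thm:A}
On $1|(a,L_j,b)|\Cs$, Algorithm~A achieves the factor $3$. It achieves the factor $2$ if $b\le a$, and $4/3$ if $a=b=1$.
\end{theorem}

\begin{proof}
Here $W_j=j(a+b)$ and $A_j=ja$, so Lemma~\ref{lem:A} gives
\begin{equation}\label{eq:A}
C_j\le W_j+(j-1)(m-1)+L_j.
\end{equation}
In the three cases, the right-hand side is at most
\[
2W_j+L_j,\qquad W_j+(A_j+L_j),\qquad \tfrac23(A_j+L_j)+\tfrac23(W_j+L_j/2),
\]
respectively. Sum over $j$ and apply Lemma~\ref{lem:lb}(i)--(iii).
\end{proof}

\paragraph{Running time.}
The same factors are attained in $O(n\log n)$ time if, for $j\ge2$, the search for $S_j$ begins at $S_{j-1}+m$. Lemma~\ref{lem:A} still holds, because if job $k$ skipped the time $t$ in its proof, then $t\in F_{k-1}$. Now $a_j$ only has to avoid earlier second tasks. These are created from left to right, so one scan suffices after sorting. For $b\le a$ the schedule is unchanged: every skipped integer lies in some $F_i$ with $i<j$, and when $m=a$, a first task started in $F_i$ intersects job $i$.

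\subsection{CTP with fixed delay times}

Let $L_j=L$ for all $j$.

\begin{quote}
\textbf{Algorithm B.} Index the jobs by non-decreasing $a_j+b_j$ and start job $1$ at time $0$. For $j=2,\dots,n$, use the first feasible placement among the following: (1)~$a_j$ directly after $a_{j-1}$; (2)~$b_j$ directly after $b_{j-1}$; (3)~$a_j$ directly after $b_{j-1}$.
\end{quote}

Call $j$ a \emph{restart} if placement~(3) is used. Let $K\subseteq\{2,\dots,n\}$ be the set of restarts, and let $r_j=|K\cap\{1,\dots,j\}|$. Write $E_j=S_j+a_j$ and $d_j=\max\{a_j,b_{j-1}\}$.

The first two placements set $E_j-E_{j-1}$ to $a_j$ and to $b_{j-1}$, respectively. If these values differ, the smaller one makes job $j$ intersect job $j-1$. So in effect the algorithm tries the single position $E_j=E_{j-1}+d_j$, and
\begin{equation}\label{eq:rec}
E_j-E_{j-1}=
\begin{cases}
d_j,& j\notin K,\\
L+b_{j-1}+a_j,& j\in K.
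\end{cases}
\end{equation}
In particular, both the first tasks and the second tasks appear in index order, and a restart is always feasible. One scan of the second tasks performs all tests, so the running time is $O(n\log n)$.

\begin{lemma}\label{lem:B}
If $f<k$ are consecutive elements of $K\cup\{1\}$, then $L<d_{f+1}+\dots+d_k$. Consequently, $r_jL\le d_2+\dots+d_j$ for every $j$.
\end{lemma}

\begin{proof}
In the position tried for job $k$, the task $a_k$ follows all earlier first tasks, and $b_k$ follows all earlier tasks. The trial failed, so $a_k$ met some $b_i$. We have $i\ge f$, since the jobs before $f$ are complete when $f$ starts. Thus $a_k$, which would end at $E_f+d_{f+1}+\dots+d_k$, would end after $E_i+L\ge E_f+L$. Summing over the restarts $k\le j$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:B}
On $1|(a_j,L,b_j)|\Cs$, Algorithm~B achieves the factor $5/2$.
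\end{theorem}

\begin{proof}
Since $d_i\le b_{i-1}+a_i$, recurrence~\eqref{eq:rec} gives $C_j\le W_j+r_jL+L$, and Lemma~\ref{lem:B} gives $r_jL\le W_j$. By Lemma~\ref{lem:lb}(i) and~(iv),
\[
C_j\le2W_j+L=\tfrac32W_j+(W_j/2+L)\le\tfrac52C^*_j.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sym}
On $1|(p_j,L,p_j)|\Cs$, Algorithm~B achieves the factor $3/2$.
\end{theorem}

\begin{proof}
Now $d_j=p_j$ and $A_j=p_1+\dots+p_j=W_j/2$. Put $T_j=\sum_{k\in K,\,k\le j}p_{k-1}$, and let $A_0=T_0=r_0=0$. By~\eqref{eq:rec} and Lemma~\ref{lem:B},
\begin{equation}\label{eq:sym}
C_j=A_j+L+p_j+r_jL+T_j,\qquad r_jL\le A_j.
\end{equation}
Since $T_j\le A_{j-1}$, it follows that
\begin{equation}\label{eq:crude}
C_j\le3A_j+L.
\end{equation}
Call job $j$ \emph{short} if $p_j\le L$ and \emph{long} otherwise. Let $1,\dots,h$ be the short jobs.

\emph{Long jobs.} In any feasible schedule, the machine is idle during the delay of a long job. Indeed, a task placed there is separated from its partner by exactly $L$, so the partner can lie neither in the same delay nor beyond a task longer than $L$. For $j>h$, any $j$ jobs include a long one. Hence $C^*_j\ge2A_j+L$, and~\eqref{eq:crude} gives $C_j\le\frac32C^*_j$.

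\emph{Short jobs.} If $k-1$ and $k$ are both restarts, then $k$ is long by Lemma~\ref{lem:B}. So the pairs $\{k-1,k\}$ with $k\in K$ and $k\le h$ are disjoint. As $p_{k-1}\le p_k$, this gives $T_j\le A_j/2$ for $j\le h$. For these $j$ we obtain
\[
r_jL+T_j=
\begin{cases}
r_{j-1}L+T_{j-1}\le\frac32A_{j-1},& j\notin K,\\[2pt]
r_jL+T_{j-1}+p_{j-1}\le\frac32A_{j-1}+(p_{j-1}+p_j),& j\in K.
\end{cases}
\]
By disjointness again, the terms in parentheses sum to at most $\sum_{j\le h}p_j$. Therefore~\eqref{eq:sym} yields
\begin{align*}
\sum_{j\le h}C_j&\le\sum_{j\le h}\bigl(A_j+L+2p_j+\tfrac32A_{j-1}\bigr)\\
&=\sum_{j\le h}(W_j+L/2)+\frac12\sum_{j\le h}(A_j+L+p_j)\le\frac32\sum_{j\le h}C^*_j.
\end{align*}
The last step applies Lemma~\ref{lem:lb}(iii) and~(ii) to the $h$ jobs that finish first in the optimal schedule, whose sorted task lengths are at least $p_1,\dots,p_h$. Adding the bounds for $j>h$ completes the proof.
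\end{proof}

\subsection{CTP with related processing and delay times}\label{sec:related}

In the remaining variants, the delays are short enough to be left idle.

\begin{quote}
\textbf{Algorithm C.} Index the jobs by non-decreasing $a_j+b_j$. Start job $1$ at time $0$, and every other job when its predecessor completes.
\end{quote}

This takes $O(n\log n)$ time.

\begin{theorem}\label{thm:C}
Algorithm~C achieves the factor $2$ on $1|(a_j,p_j,p_j)|\Cs$ and on $1|(p_j,p_j,b_j)|\Cs$. Algorithms~A and~C both achieve the factor $3/2$ on $1|(p_j,p_j,p_j)|\Cs$.
\end{theorem}

\begin{proof}
In each case the jobs are taken by non-decreasing $a_j+b_j$, and each starts no later than the time when all earlier ones are complete. Hence $C_j\le W_j+L_1+\dots+L_j$. This is at most $2W_j$ in the first two variants, and equals $\frac32W_j$ in the third. Apply Lemma~\ref{lem:lb}(i).
\end{proof}

\section{Bi-objective approximation}\label{sec:bi}

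A $(\rho_1,\rho_2)$-approximation returns one schedule that is within a factor $\rho_1$ of the optimal makespan and within a factor $\rho_2$ of the optimal sum of completion times. In~\cite{fg}, two schedules are merged by a method of Stein and Wein~\cite{sw}, which gives factors $\rho_1=\rho_2$ between $3$ and $6.5$. The greedy schedules alone do better on every variant.

\begin{corollary}
The algorithms in Table~\ref{tab:results} have the following guarantees $(\rho_1,\rho_2)$.
\begin{center}
\begin{tabular}{l|l||l|l}
$(a,L_j,b)$ & $(3,3)$ & $(p_j,L,p_j)$ & $(2,3/2)$\\
$(a,L_j,b,b\le a)$ & $(3,2)$ & $(p_j,p_j,p_j)$ & $(3/2,3/2)$\\
$(1,L_j,1)$ & $(2,4/3)$ & $(a_j,p_j,p_j)$ & $(2,2)$\\
$(a_j,L,b_j)$ & $(5/2,5/2)$ & $(p_j,p_j,b_j)$ & $(2,2)$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Only $\rho_1$ remains to be checked. The optimal makespan is at least every $W_j$ and every $L_j$. For equal delays it is also at least $W_j/2+L$, by Lemma~\ref{lem:lb}(iv). The values for fixed processing times now follow from~\eqref{eq:A}. The value for $(p_j,L,p_j)$ follows from~\eqref{eq:crude}, since $3A_j+L=W_j+(W_j/2+L)$. The others follow from the bounds on $C_j$ in the proofs of Theorems~\ref{thm:B} and~\ref{thm:C}.
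\end{proof}

\section{Conclusion}\label{sec:concl}

The guarantees of Fischer and Gy\"orgyi follow from a count of forbidden starting times, a recurrence, and the shortest processing time rule. We do not claim that the factors are tight, and it would be interesting to find the exact worst cases of Algorithms~A and~B. Like the original proofs, ours need one job order that sorts both the delays and the total processing times, so they do not extend to the general problem $1|(a_j,L_j,b_j)|\Cs$.

\end{document}
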